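# The Limits of Generic Cuts: Tight Bounds on Replacing a Submodular Image Prior by Submodular Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generic Cuts solves 2 label MRF-MAP problems in which every clique potential is submodular, in time exponential in the clique order. We ask whether a reduction can extend it to energies that are submodular only as a whole. A reduction may use any submodular cliques and any number of auxiliary variables, but may not depend on the unary terms. We construct a translation invariant submodular prior of order 4 on a square image of $n$ pixels for which every exact reduction has a clique of order at least $n$. We then determine the cost of using smaller cliques. For $k$ up to a constant fraction of $n$, the best reduction of order $k$ returns labelings whose energy exceeds the optimum by $\Theta(n/\sqrt{k})$ on worst case unary terms. Cutting the image into independent tiles is therefore optimal among such reductions, up to a constant factor. The cliques of our prior overlap in at most three pixels. When overlaps have at most two pixels, as with $2\times2$ windows, every submodular prior has an exact reduction on its original cliques.

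**Key words:** Higher Order MRF-MAP, Sum of Submodular Functions, Auxiliary Variables, Lower Bounds

## 1 Introduction

Priors for segmentation and restoration are usually sums of potentials on small overlapping cliques of pixels. If the resulting 2 label energy is submodular, it can be minimized in polynomial time [15], but general minimization algorithms are slow on images. The Generic Cuts (GC) algorithm of Arora, Banerjee, Kalra and Maheshwari [1] instead solves a flow problem with $2^k$ constraints for each clique of order $k$. Kolmogorov [2] gives a related submodular flow formulation, and Fix et al. [3] learn priors for such solvers.

These methods require *each potential* to be submodular, which is more than asking that the sum be submodular. One may hope to remove the difference by moving terms between cliques, enlarging the cliques, or adding auxiliary variables. Earlier work gives the following picture.

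- A cubic submodular energy can be regrouped into submodular terms and reduced to a graph cut [4, 5]. Ramalingam et al. [6, Section 1.2] list decomposition in order four and above as an open problem. Recognizing quartic submodular polynomials is hard [7], but this is no obstacle for image priors with bounded windows, whose submodularity can be checked locally.
- Many submodular functions cannot be split into smaller submodular summands [10]. Auxiliary variables can nevertheless break such functions up. For example, $-x_1\cdots x_n$ becomes a graph cut with one extra node.
- The result closest to ours is due to Živný, Cohen and Jeavons [8]. They show that a four variable function of Promislow and Young [9] has no submodular quadratic form, even with auxiliary variables. GC handles that function directly with one clique of order 4.

**Contribution:** We study reductions that replace a prior, independently of the unary terms, by submodular cliques on the pixels and on arbitrarily many auxiliary variables. Our example is the Euler number of the foreground minus the number of four pixel rhombi it contains. This prior is submodular and has fewer than $3n$ cliques of order 4. On a square image we prove two bounds.

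- Every exact reduction has a clique of order at least $n$ (Theorem 1). The GC gadget of that clique has at least $2^n$ constraints.
- For $k\le\gamma n$, with $\gamma>0$ an absolute constant, the least worst case loss in energy among reductions of order $k$ is $\Theta(n/\sqrt k)$ (Theorem 3).

On suitable bounded degree neighborhood systems the loss is $\Omega(n)$ for every $k$ up to a constant fraction of $n$. These lower bounds hold even if auxiliary variables have arbitrarily many ordered labels.

Our prior consists of overlapping copies of the function of [8, 9]. Passing a coefficient along a chain of rigid pieces is a classical way to prove that a polytope is indecomposable [11]. The main work here is to make that argument survive both auxiliary variables and an error that grows with the image.

Section 2 gives the construction and the lower bounds. Section 3 shows that they are tight on images and discusses which assumptions matter.

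## 2 Reduction Schema

Let $P$ be the set of $n$ pixels. We identify a labeling with its foreground $X\subseteq P$. The problem is to minimize
$$D(X)+E(X),\qquad D(X)=\sum_{p\in X}D_p ,$$
where the unary terms $D_p$ are arbitrary reals and $E$ is a prior with $E(\emptyset)=0$. For a set function $f$ write
$$\operatorname{gap}_f(A,B)=f(A)+f(B)-f(A\cup B)-f(A\cap B),\qquad \Delta_pf(X)=f(X+p)-f(X-p).$$
The function is submodular if all its gaps are nonnegative. Equivalently, $\Delta_p\Delta_qf\le0$ for all $p\neq q$.

The variables of a reduction are the pixels and finitely many auxiliary variables, each with a finite label set $\{0,1,\dots,L\}$. We record label $j$ of an auxiliary variable $y$ by the *tokens* $(y,1),\dots,(y,j)$. A foreground pixel is its own token. A *configuration* of all the variables is then a set $Y$ of tokens. Union and intersection of configurations are the coordinatewise maximum and minimum. We call $Y$ a *lift* of the labeling $Y\cap P$.

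A *reduction of order $k$* consists of real valued submodular potentials $W_c$, $c\in\mathcal C$, each depending on a clique of at most $k$ variables. It defines
$$G(Y)=\sum_{c\in\mathcal C}W_c(Y),\qquad F(X)=\min\{G(Y):Y\cap P=X\}.$$
An exact solver applied to the reduction returns a minimizer of $D+F$. The *loss* of the reduction is the supremum of
$$(D+E)(X)-\min(D+E)$$
over all $D$ and all minimizers $X$ of $D+F$. The reduction is *exact* if its loss is zero. We subtract a constant so that $F(\emptyset)=0$, and put
$$H=F-E,\qquad \eta=\max_X|H(X)|.$$

The *excess* of a configuration is $\operatorname{ex}(Y)=G(Y)-F(Y\cap P)\ge0$. A lift is *optimal* if its excess is zero. If $Y,Z$ lift $A,B$, expanding the definitions gives
$$\operatorname{ex}(Y\cup Z)+\operatorname{ex}(Y\cap Z)+\sum_c\operatorname{gap}_{W_c}(Y,Z)=\operatorname{ex}(Y)+\operatorname{ex}(Z)+\operatorname{gap}_F(A,B).\tag{1}$$
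Every term on the left is nonnegative. Taking $Y,Z$ optimal shows that $F$ is submodular.

We use one standard consequence of Edmonds' greedy algorithm [13]. If $f$ is submodular, $f(\emptyset)=0$ and $A\subseteq B$, there is a linear function $b\le f$ that equals $f$ at $A$ and $B$. Thus $D=-b$ makes both sets minimizers of $D+f$.

**Lemma 1.** *The loss lies between $\eta$ and $2\eta$. The lower bound holds even if only those $D$ are counted for which $D+F$ has a unique minimizer.*

*Proof.* The upper bound follows from $|F-E|\le\eta$. For the lower bound fix $X$, and choose $D$ so that $\emptyset$ and $X$ both minimize $D+F$. Their values under $D+E$ differ by $|H(X)|$, so the worse one is at least this far from optimal. An arbitrarily small change in $D$ makes it the unique minimizer of $D+F$. ∎

### 2.1 Energy Construction

Consider a family $\mathcal T$ of triples of pixels, called *triangles*. An *edge* is a pair contained in a triangle. Two triangles are *adjacent* if they share an edge. Their union is then a *rhombus*, and its two pixels outside the shared edge are its *tips*. We call $\mathcal T$ a *mesh* if

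- every pixel lies in at least one and at most six triangles;
- every edge lies in at most two triangles;
- every triangle lies in a rhombus;
- the tips of a rhombus never form an edge.

The *grid mesh* on an $m\times m$ image, $m\ge2$, splits each $2\times2$ cell along the diagonal of direction $(1,1)$. Each of its rhombi fits in a $2\times3$ or a $3\times2$ window.

Let $x_S$ be 1 if $S\subseteq X$ and 0 otherwise. The prior of a mesh is
$$E(X)=\sum_{p\in P}x_p-\sum_{\text{edges }e}x_e+\sum_{\text{triangles }T}x_T-\sum_{\text{rhombi }R}x_R.\tag{2}$$
On the grid the first three sums give the Euler number of the foreground, which is its number of components minus its number of holes. Each term lies within a rhombus, so the rhombi can serve as the cliques of $E$.

**Lemma 2.** *The prior (2) is submodular.*

*Proof.* Rhombi contribute nonnegative terms to $-\Delta_p\Delta_qE$. If $pq$ is not an edge, nothing else contributes. If $pq$ lies in one triangle $apq$, the total is at least $1-x_a$. If it lies in two triangles $apq$ and $bpq$, the total is at least $1-x_a-x_b+x_ax_b=(1-x_a)(1-x_b)$. ∎

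A pair of labelings is *tight* if $\operatorname{gap}_E(A,B)=0$. Nested pairs are always tight. On a rhombus $R=\{a,b,p,q\}$ with tips $a,b$ we have $E(\emptyset)=E(R)=0$ and $E(ab)=2$, while $E=1$ on the other thirteen subsets. Hence the following pairs are tight:
$$\text{two edges of $R$ with a common pixel},\qquad (a,b),\qquad (abp,abq).\tag{3}$$

Two pixels *interact* if they lie in a common rhombus. Let $N(Q)$ consist of $Q$ and all pixels that interact with a pixel of $Q$. Then
$$E(X\cup S)=E(X)+E(S)\qquad\text{if }S\subseteq Q\text{ and }X\cap N(Q)=\emptyset.\tag{4}$$
In particular, the pairs (3) remain tight when a background $X$ disjoint from $N(R)$ is added to both members.

Throughout Section 2, $O(\cdot)$ hides absolute constants. They do not depend on the mesh, on $k$, or on the numbers of cliques, variables and labels.

### 2.2 Pixel Interpretation of Auxiliary Variables

We first show that on a rhombus every token can be made to stay constant or to copy one pixel, at little cost. This lets us divide the cubic term of a triangle among the cliques of the reduction.

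Fix a family $\mathcal L$ of labelings closed under union and intersection. Fix $\delta\ge0$ such that any two values of $H$ on $\mathcal L$ differ by at most $\delta$. A configuration is *good* if it lifts a member of $\mathcal L$ and has excess $O(\delta)$. Let $W(Y)$ be the vector $(W_c(Y))_{c\in\mathcal C}$, and write $v\approx w$ for $\|v-w\|_1=O(\delta)$.

A tight pair in $\mathcal L$ has $\operatorname{gap}_F=\operatorname{gap}_H\le2\delta$. So, by (1), if good configurations $Y,Z$ lift a tight pair, then
$$Y\cup Z\text{ and }Y\cap Z\text{ are good, and }\ W(Y)+W(Z)\approx W(Y\cup Z)+W(Y\cap Z).\tag{5}$$
Each of the next two proofs uses (5) a bounded number of times, so the hidden constants stay absolute.

For disjoint $X,Q\subseteq P$, a *cube over $(X,Q)$* is a map
$$u(S)=U_0\cup\bigcup_{p\in S}U_p,\qquad S\subseteq Q,$$
where the token sets $U_0,U_p$ are pairwise disjoint and each $u(S)$ is a lift of $X\cup S$. Such a map preserves unions and intersections. It is good if all its values are good.

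**Lemma 3.** *Let $R$ be a rhombus and $X\cap N(R)=\emptyset$. Suppose that for each of the five edges $e$ of $R$ we are given a good lift $Y_e$ of $X\cup e$. Then there is a good cube over $(X,R)$ whose values lie between $\bigcap_eY_e$ and $\bigcup_eY_e$.*

*Proof.* The *pattern* of a token is the set of edges $e$ for which it belongs to $Y_e$. The *star* of a pixel is the set of all edges of $R$ containing it.

In one round we simultaneously add to each $Y_e$ all sets $Y_f\cap Y_g$, where $f,g$ are distinct edges meeting at a pixel of $e$. By (3) and (5), the new $Y_e$ is a good lift of $X\cup e$. The effect on a pattern is to add the star of every pixel at which it already has two edges. Patterns only grow, so all are stable after five rounds.

A stable pattern is a matching (possibly empty), a star, or the set of all five edges. To see this, let $pq$ be the shared edge and note that a stable pattern other than a matching contains a star. The star of $p$ together with any further edge forces the star of $q$, and hence all five edges. The same holds with $p,q$ exchanged. The star of a tip together with a further edge forces the star of $p$ or $q$ and includes an edge outside it, so it too forces all five.

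For each triangle $T\subset R$, with edges $e,f,g$, form
$$Z_T=(Y_e\cup Y_f)\cap(Y_e\cup Y_g)\cap(Y_f\cup Y_g).$$
This is a good lift of $X\cup T$. Its tokens are those whose patterns contain at least two edges of $T$. Now replace each $Y_e$ by $Y_e\cap Z_T$, for a triangle $T\subset R$ containing $e$. This empties every matching pattern and preserves stars and full patterns. The lifts remain good.

Let $U_0$ be the tokens with full pattern, and let $U_v$ be those whose pattern is the star of $v$. These sets define a map $u$ with $u(e)=Y_e$. Every singleton is the intersection of two meeting edges, and every triple is the union of two. The pairs $(a,b)$ and $(abp,abq)$ then give $\emptyset$, $ab$ and $R$. By (3) and (5), all sixteen values of $u$ are good lifts. They were obtained from the original $Y_e$ by unions and intersections, which gives the last claim. ∎

For a cube $u$ over $(X,Q)$ and a triangle $T\subseteq Q$, define the *share vector*
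$$\sigma(u,T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\,W(u(S)).$$
Its entry at $c$ is the cubic coefficient of $S\mapsto W_c(u(S))$ on $T$. The next lemma says that shares pass across a rhombus, and that they hardly depend on the cube used to measure them.

**Lemma 4.**

*(a) Let $u$ be a good cube over $(X,R)$, where $R$ is a rhombus with triangles $T,T'$ and $X\cap N(R)=\emptyset$. Then $\sigma(u,T)\approx\sigma(u,T')$.*

*(b) Let $u,u'$ be good cubes over $(X,T)$ and $(X',T)$, where $T$ is a triangle and $X,X'$ are nested and disjoint from $N(T)$. Then $\sigma(u,T)\approx\sigma(u',T)$.*

*Proof.* (a) Let $T=apq$ and $T'=bpq$. The pair $(ap,aq)$ is tight, so the four terms of $\sigma(u,T)$ with $a\in S$ have sum $\approx0$. Likewise the four terms of $\sigma(u,T')$ with $b\in S$ have sum $\approx0$. The remaining terms of the two sums coincide.

(b) Every configuration below lifts $X\cup S$ or $X'\cup S$ for some $S\subseteq T$. We call $S$ its *type*. By (4), rule (5) applies whenever the types are nested.

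Suppose a map $S\mapsto Y(S)$, on the subsets of at most three elements, preserves unions and intersections. Suppose also that its values are good and have the same type. Applying (5) to $Y(S-p)$ and $Y(p)$ repeatedly gives
$$W(Y(S))\approx W(Y(\emptyset))+\sum_{p\in S}\bigl[W(Y(p))-W(Y(\emptyset))\bigr].\tag{6}$$
We say that $W(Y(S))$ is *nearly affine* in $S$.

Put $Z_0=u'(T)$ and $Z_j=u'(T-j)$ for $j\in T$. Put
$$v(S)=u(S)\cap Z_0,\qquad w(S)=u(S)\cap u'(S).$$
Both are good and have type $S$. By (5),
$$W(u(S))-W(v(S))\approx W(u(S)\cup Z_0)-W(Z_0).\tag{7}$$
The sets $u(S)\cup Z_0$ all have type $T$, so the right side is nearly affine in $S$.

Next fix $S$. The sets $v(S)\cap u'(S\cup I)$, for $I\subseteq T\setminus S$, are good and have type $S$. They run from $w(S)$ to $v(S)$. Applying (6) in the variable $I$, and then (5), gives
$$\begin{aligned}W(v(S))-W(w(S))&\approx\sum_{j\in T\setminus S}\bigl[W(v(S))-W(v(S)\cap Z_j)\bigr]\\&\approx\sum_{j\in T\setminus S}\bigl[W(v(S)\cup Z_j)-W(Z_j)\bigr].\end{aligned}\tag{8}$$
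For fixed $j$, the sets $v(S)\cup Z_j$ with $S\subseteq T-j$ all have type $T-j$. So the last bracket is nearly affine in $S\subseteq T-j$, and it appears multiplied by the indicator of $j\notin S$.

Adding (7) and (8) shows that $W(u(S))-W(w(S))$ is within $O(\delta)$ of a polynomial of degree at most two in the indicator vector of $S$. The alternating sum over $S\subseteq T$ annihilates that polynomial. Hence
$$\sigma(u,T)\approx\sum_{S\subseteq T}(-1)^{|T\setminus S|}W(w(S)).$$
The hypotheses and the right side are symmetric in $u$ and $u'$, which proves (b). ∎

### 2.3 Clique Order of Exact Reductions

When there is no error, a clique has the same share in every triangle. A clique with a nonzero share must then reach every pixel.

**Theorem 1.** *On the grid mesh with $n=m^2\ge4$ pixels, every exact reduction of (2) has a clique of order at least $n$.*

*Proof.* By Lemma 1, $H=0$. We use Section 2.2 with all labelings and $\delta=0$. Good then means optimal, and $\approx$ means equality.

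Let $\Lambda(X)$ be the union of all optimal lifts of $X$. By (5), it is optimal and grows with $X$. Also $\Lambda(A)\cap\Lambda(B)=\Lambda(A\cap B)$ for every tight pair. Put $U_0=\Lambda(\emptyset)$ and $U_p=\Lambda(p)\setminus U_0$.

The sets $U_p$ are disjoint. If $pq$ is not an edge, this follows because $(p,q)$ is tight. If $pqs$ is a triangle, a token in $U_p\cap U_q$ lies in $\Lambda(ps)\cap\Lambda(qs)=\Lambda(s)$, and so in $U_s$. Repeating this in an adjacent triangle puts the token in the sets of both tips of a rhombus. That is impossible, since the tips do not form an edge.

These sets therefore define a cube $u$ over $(\emptyset,P)$. We show by induction on $|X|$ that $u(X)$ is optimal.

Suppose $X$ lies in a rhombus $R$. Lemma 3 gives an optimal cube $u'$ over $(\emptyset,R)$. We have $u'(X)\subseteq u(X)$, because $u'(\emptyset)\subseteq\Lambda(\emptyset)$ and $u'(p)\subseteq\Lambda(p)$. Thus $u(X)$ is the union of the optimal lift $u'(X)$ with optimal lifts of subsets of $X$. It is optimal by (5).

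Suppose $X$ lies in no rhombus. It suffices to find distinct $p,q\in X$ with $(X-p,X-q)$ tight, since $u(X)=u(X-p)\cup u(X-q)$. If $|X|\ge5$, two pixels of $X$ agree modulo 2 in both coordinates. They do not interact, so they form such a pair. If $|X|\le4$, choose $p,q\in X$ that do not form an edge. They exist because pairwise adjacent grid pixels lie in a triangle. The gap then counts the rhombi inside $X$ containing $p$ and $q$, and there are none.

By Lemma 4(a) and connectivity of the mesh, $\sigma(u,T)$ is the same for all $T$. Its entries sum to the coefficient of $x_T$ in $E$, which is 1. Choose a clique $c$ whose entry is nonzero. For each pixel $p$, this clique contains a variable with a token in $U_p$, since otherwise its share in a triangle containing $p$ would vanish.

Finally, if a variable has a token in $U_p$, then its lowest token outside $U_0$ lies in $U_p$. No variable can therefore serve two pixels, and $|c|\ge n$. ∎

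### 2.4 Relationship between Clique Order and Loss

Two difficulties arise when $\eta>0$. The error may be much larger than any local term of $E$, and an auxiliary variable may copy different pixels in different parts of the image. We handle the first by choosing a background at which the *sum* of all local errors is $O(\eta)$. We handle the second by confining each variable to one region.

Give each triangle the window $\Omega_T=N(N(T))$. It contains $N(R)$ for every rhombus $R\supset T$. Call $T,T'$ *far* if their windows are disjoint and no pixel of one interacts with a pixel of the other. Windows have bounded size, and each pixel lies in boundedly many. There is also an absolute constant $K$ such that at most $K$ triangles, including $T$, are not far from $T$.

Given a labeling $X^*$, let $\mathcal L_T$ be the labelings that agree with $X^*$ outside $\Omega_T$. Let $\omega_T$ be the difference between the largest and smallest values of $H$ on $\mathcal L_T$. For far $T,T'$ put
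$$X_{TT'}=(X^*\setminus\Omega_T)\cup\Omega_{T'},\qquad J_{TT'}=\operatorname{gap}_F(X_{TT'},X_{T'T})\ge0.$$
The local error at $T$ is
$$\delta_T=\omega_T+\sum_{T'\text{ far from }T}J_{TT'}.$$

**Lemma 5.** *There is a labeling $X^*$ for which $\sum_T\delta_T=O(\eta)$.*

*Proof.* Let $\mathbb E_t$ denote expectation when each pixel belongs to $X$ independently with probability $t\in[1/3,2/3]$. Resetting $j$ specified pixels to specified labels increases the expectation of a nonnegative function by a factor of at most $3^j$.

We first bound the first differences of $H$. This step adapts the bound on the total influence of a submodular function in [12]. Partition the pixels into $O(1)$ classes, none containing an interacting pair. Fix $X$ and a class $I$, and let $S\subseteq I\setminus X$ or $S\subseteq I\cap X$. Flips of pixels in $I$ have additive effects on $E$, and $F$ is submodular. Therefore
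$$\sum_{p\in S}\bigl[H(X)-H(X\triangle p)\bigr]\le H(X)-H(X\triangle S)\le2\eta.$$
Choose $S$ to collect the positive terms and sum over both cases and all classes. This gives
$$\sum_p\max\{0,H(X)-H(X\triangle p)\}=O(\eta)$$
for every $X$. Conditional on the other pixels, $p$ has a label maximizing $H$ with probability at least $1/3$. Hence
$$\sum_p\mathbb E_t|\Delta_pH|=O(\eta)\qquad\text{for all }t\in[1/3,2/3].\tag{9}$$

The polynomial $\varphi(t)=\mathbb E_tH$ satisfies
$$\varphi'(t)=\sum_p\mathbb E_t\Delta_pH,\qquad \varphi''(t)=\sum_{p\ne q}\mathbb E_t\Delta_p\Delta_qH.$$
By (9) and the mean value theorem, $|\varphi''(t)|=O(\eta)$ for some $t\in[1/3,2/3]$. Fix this $t$. Interacting pairs contribute $O(\eta)$ in absolute value, by (9) and resetting, because each pixel has boundedly many partners. Every other pair has $\Delta_p\Delta_qH=\Delta_p\Delta_qF\le0$, so these terms cannot cancel. Thus
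$$\sum_{p,q\text{ not interacting}}\mathbb E_t|\Delta_p\Delta_qF|=O(\eta).\tag{10}$$

Now draw $X^*$ from this distribution. We have
$$\omega_T\le\sum_{p\in\Omega_T}\sum_{X\in\mathcal L_T}|\Delta_pH(X)|.$$
The gap $J_{TT'}$ telescopes into one term $-\Delta_p\Delta_qF$ for each $p\in\Omega_T$ and $q\in\Omega_{T'}$. Each term is evaluated at $X^*$ with the two windows reset to specified labels. Since windows have bounded size and bounded overlap, (9) and (10) give $\mathbb E_t\sum_T\delta_T=O(\eta)$. Some $X^*$ attains this bound. ∎

Fix this $X^*$, and write $X_T^-=X^*\setminus\Omega_T$ and $X_T^+=X^*\cup\Omega_T$.

**Lemma 6.** *There are lifts $\mathrm{Bot}_T$ of $X_T^-$ and $\mathrm{Top}_T$ of $X_T^+$, each of excess at most $\delta_T$, such that every variable has a token in $\mathrm{Top}_T\setminus\mathrm{Bot}_T$ for at most $K$ triangles $T$.*

*Proof.* Choose optimal lifts $Y_T^-$, $Y_T^+$ and $Z_{TT'}$ of $X_T^-$, $X_T^+$ and $X_{TT'}$. With $T'$ ranging over the triangles far from $T$, define
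$$\mathrm{Bot}_T=Y_T^-\cup\bigcup_{T'}(Z_{TT'}\cap Y_T^+),\qquad \mathrm{Top}_T=Y_T^+\cap\bigcap_{T'}(Z_{T'T}\cup Y_T^-).$$
The set $Z_{TT'}\cap Y_T^+$ lifts $X_T^-$, and $Z_{T'T}\cup Y_T^-$ lifts $X_T^+$. By (1), their excesses are at most $\operatorname{gap}_F(X_{TT'},X_T^+)$ and $\operatorname{gap}_F(X_{T'T},X_T^-)$. These two nonnegative gaps add up to $J_{TT'}$.

Also by (1), the excess of a union or intersection of lifts of a single labeling is at most the sum of their excesses. This proves the bound $\delta_T$.

For far $T,T'$ the definitions give
$$\mathrm{Top}_T\setminus\mathrm{Bot}_T\subseteq Z_{T'T}\setminus Z_{TT'}.$$
A variable with a token in this set has a larger label in $Z_{T'T}$ than in $Z_{TT'}$. A token in $\mathrm{Top}_{T'}\setminus\mathrm{Bot}_{T'}$ would give the opposite strict inequality. So no two triangles served by one variable are far, and there are at most $K$ of them. ∎

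For a set $\mathcal S$ of triangles, let $\partial\mathcal S$ be the set of adjacent pairs with exactly one member in $\mathcal S$. Define
$$h(s)=\min_{1\le|\mathcal S|\le s}\frac{|\partial\mathcal S|}{|\mathcal S|}.$$
The shares of a small clique live on few triangles and must drop to zero outside them. Each such drop is charged to the local errors.

**Theorem 2.** *There is an absolute constant $\gamma_0>0$ such that, on every mesh, every reduction of (2) of order $k\ge1$ has loss at least $\gamma_0\,h(Kk)\,|\mathcal T|$.*

*Proof.* For each triangle $T$ we use Section 2.2 with $(\mathcal L_T,\delta_T)$. Choose a rhombus $R_T\supset T$. For each edge $e$ of $R_T$, take an optimal lift $Y$ of $X_T^-\cup e$ and set
$$Y_e=(Y\cup\mathrm{Bot}_T)\cap\mathrm{Top}_T.$$
The labelings involved are nested, so $Y_e$ is a good lift of $X_T^-\cup e$. Lemma 3 gives a good cube $u_T$ over $(X_T^-,R_T)$ in which only tokens of $\mathrm{Top}_T\setminus\mathrm{Bot}_T$ vary. Let $\sigma_T=\sigma(u_T,T)$, with entries $\sigma_{T,c}$. These vectors have three properties.

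*(i) For each $c$, at most $Kk$ of the entries $\sigma_{T,c}$ are nonzero.* A nonzero entry requires a variable of $c$ to vary in $u_T$, so this follows from Lemma 6.

*(ii) $\sum_c\sigma_{T,c}=1+O(\delta_T)$.* The sum is the cubic coefficient of $G(u_T(S))$ on $T$. Replacing $G(u_T(S))$ by $F(X_T^-\cup S)$ changes this coefficient by $O(\delta_T)$. Replacing $F$ by $E$ changes it by at most $4\omega_T$. For $E$ it equals 1.

*(iii) $\|\sigma_T-\sigma_{T'}\|_1=O(\delta_T+\delta_{T'})$ for adjacent $T,T'$.* Let $R=T\cup T'$ and $X_R=X^*\setminus N(R)$. All labelings $X_R\cup S$ with $S\subseteq R$ belong to $\mathcal L_T\cap\mathcal L_{T'}$. Apply Lemma 3 to optimal lifts, using this family and $\delta=\min(\delta_T,\delta_{T'})$. We obtain a cube $u_R$ over $(X_R,R)$ that is good for both triangles. The set $X_R$ contains $X_T^-$ and $X_{T'}^-$. So Lemma 4(b) compares $\sigma_T$ with $\sigma(u_R,T)$, and $\sigma_{T'}$ with $\sigma(u_R,T')$. Lemma 4(a) compares the two shares of $u_R$.

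Put $h=h(Kk)$. By (i), the definition of $h$ applies to every nonempty level set $\{T:|\sigma_{T,c}|>\theta\}$ with $\theta>0$. Integrating over $\theta$ gives
$$h\sum_T|\sigma_{T,c}|\le\sum_{\{T,T'\}\text{ adjacent}}|\sigma_{T,c}-\sigma_{T',c}|.$$
Sum over $c$ and use (ii), (iii) and Lemma 5. Each triangle has at most three neighbors, so
$$h\,\bigl(|\mathcal T|-O(\eta)\bigr)\le O(\eta).$$
Since $h\le3$, we get $h|\mathcal T|=O(\eta)$. Lemma 1 completes the proof. ∎

## 3 Consequences and Discussion

### 3.1 Binary Image Grids

On an image the lower bound is met by discarding all interactions between tiles.

**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. On the grid mesh with $n=m^2$ pixels and for $1\le k\le\gamma n$, the infimum of the loss over reductions of (2) of order $k$ is $\Theta(n/\sqrt k)$.*

*Proof.* For the upper bound, partition the image into tiles $c$ of side $\lfloor\sqrt k\rfloor$, with smaller tiles at the border. Put $W_c(X)=E(X\cap c)$, which is submodular by Lemma 2. Then $H$ consists of the negatives of those terms of (2) that meet more than one tile. There are $O(n/\sqrt k)$ of them, and Lemma 1 applies.

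For the lower bound let $\ell=m-1$, so that $|\mathcal T|=2\ell^2\ge n/2$. The $2\ell$ triangles in a row of cells form a path of adjacent triangles, as do those in a column. Let $\mathcal S$ consist of $s\le\ell^2$ triangles, and suppose it meets $\alpha$ rows and $\beta$ columns. Then $s\le2\alpha\beta$.

If $\mathcal S$ contains no complete row or column, then $|\partial\mathcal S|\ge\max(\alpha,\beta)\ge\sqrt{s/2}$. If it contains a complete row, it meets all $\ell$ columns and fills at most $\ell/2$ of them, so $|\partial\mathcal S|\ge\ell/2\ge\sqrt s/2$. A complete column is handled in the same way.

Thus $h(Kk)\ge1/(2\sqrt{Kk})$ whenever $Kk\le\ell^2$. Take $\gamma=1/(4K)$ and apply Theorem 2. ∎

The same tiling gives loss $O(n/\sqrt k)$ for any submodular prior with one bounded potential per window of a fixed size. So (2) is a worst case for this class, up to constants. For small $\varepsilon$ and large images, a loss of $\varepsilon$ per pixel requires order $\Omega(1/\varepsilon^2)$, which makes the factor $2^k$ in GC equal to $2^{\Omega(1/\varepsilon^2)}$.

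### 3.2 General Neighborhood Systems

Away from the grid, even cliques of linear order may leave a constant loss per pixel.

**Corollary 1.** *There are $\gamma_1>0$ and meshes with arbitrarily many pixels $n$ on which every reduction of (2) of order at most $\gamma_1n$ has loss at least $\gamma_1n$.*

*Proof.* Take a family of simple 3-regular graphs with edge expansion bounded below by a positive constant [14]. Replace the vertices by disjoint triangles, and assign the three sides of each triangle to the incident graph edges. For a graph edge with assigned sides $v_1v_2$ and $v_5v_6$, add new pixels $v_3,v_4$ and the triangles $v_iv_{i+1}v_{i+2}$ for $1\le i\le4$.

Each pixel lies in at most five triangles, and each edge in at most two. The tips of a rhombus are either $v_i,v_{i+3}$, or the third corner of an original triangle together with a new pixel of the strip on the opposite side. Neither pair is an edge. We have thus built a mesh, and $|\mathcal T|=7n/6$.

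Its triangle adjacency graph is the expander with each edge subdivided four times. Such a subdivision reduces expansion by at most a constant factor, so $h(|\mathcal T|/2)=\Omega(1)$. Apply Theorem 2. ∎

### 3.3 Clique Overlap and the LP Relaxation

Two rhombi share at most three pixels. No example has smaller overlaps, as the regrouping argument for cubic energies [4, 5] shows.

**Proposition 1.** *Let a submodular prior be a sum of potentials $W_c$ on the pixels, where any two cliques share at most two pixels. Then it is a sum of submodular potentials on the same cliques.*

*Proof.* Fix a pair $p,q$ contained in some clique. For each clique $c$ containing it, let $\mu_c=\min_X(-\Delta_p\Delta_qW_c(X))$. The sets $c\setminus\{p,q\}$ are disjoint, so one labeling attains all these minima. By submodularity of the sum, their average $\bar\mu$ is nonnegative.

Add $(\mu_c-\bar\mu)x_px_q$ to each such $W_c$. The total is unchanged, each minimum becomes $\bar\mu$, and the second differences of other pairs are unaffected. Repeat for all pairs. ∎

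So GC extends to every submodular energy on $2\times2$ windows, the main experimental setting of [1]. By Theorem 1, this fails once $2\times3$ and $3\times2$ windows are allowed.

One might instead keep non-submodular potentials and solve the linear program behind GC directly. That program chooses a distribution on the labelings of each clique, subject to agreement on single pixel marginals.

**Corollary 2.** *Write the grid prior (2) as a sum of potentials on the pixels, submodular or not, each of order less than $n$. Then for some unary terms the optimum of this linear program is strictly below the minimum energy.*

*Proof.* By Theorem 1, some potential has $\operatorname{gap}_{W_c}(A,B)<0$ for some $A,B$. Since $E$ is submodular, we can choose $D$ so that $A\cap B$ and $A\cup B$ both minimize $D+E$. Give clique $c$ the uniform distribution on $A,B$. Give every other clique the uniform distribution on $A\cap B,A\cup B$. The pixel marginals agree, and the value is $\min(D+E)+\frac12\operatorname{gap}_{W_c}(A,B)$. ∎

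## 4 Conclusions

The requirement in Generic Cuts that each potential be submodular cannot be removed by rewriting the prior with small cliques. For a translation invariant submodular prior of order 4, an exact reduction needs a clique as large as the image. For $k\le\gamma n$, the best reduction of order $k$ loses $\Theta(n/\sqrt k)$, and auxiliary variables improve on tiling by at most a constant factor.

Theorem 1 holds for every square image of side at least two. The constants in Theorems 2 and 3 are very conservative, so those results should be read asymptotically. The lower bounds concern worst case unary terms and reductions fixed before those terms are seen. They do not restrict algorithms that rebuild the flow graph from the data or from the current solution.
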